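# POOL SIZES FOR ASYMPTOTICALLY INDEPENDENT OUTPUT FROM SYSTEMATIC IMPORTANCE RESAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sampling/importance resampling algorithm selects $m$ values from a pool of $M$ proposals, and these values are then used as an independent sample from the target. We determine when this use is justified for systematic resampling, measuring error by the total variation distance between the whole resample, in random order, and an independent sample. The importance weight $W$, scaled to have mean one, is assumed to have a fixed distribution with finite variance and a density satisfying two mild conditions. Let $\lambda=m\mathrm E(W-M/m)_+$ and let $m\to\infty$. We show that (a) the distance tends to zero if $M/m\to\infty$ and $\lambda\to0$, (b) both conditions are necessary if $W$ is unbounded or has support $[0,b]$, and (c) the distance has an explicit asymptotic form when $M/m\to\infty$ and $\lambda$ is bounded. For Gamma and lognormal weights this form is $1-e^{-\lambda}$, the limiting probability of a duplicate. For weights with support $[0,b]$, no pool of size $O(m)$ suffices, although such a pool can remove all duplicates. The main tool is a bound, uniform in the length, for a shuffled Markov chain.

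**Key words and phrases:** Importance weight, permutation mixture, renewal process, systematic sampling, tight resampling algorithm, total variation.

## 1. Introduction

The sampling/importance resampling (SIR) algorithm of Rubin (1987) generates a pool of $M$ values from a density $h(x)$ and selects $m$ of them according to their importance weights. Its purpose is to imitate an independent and identically distributed (i.i.d.) sample of size $m$ from a target density $f(x)$. The user needs to know how large $M$ must be for the imitation to succeed.

Most answers concern one output or one average. Skare, Bølviken and Holden (2003) studied the bias of a single output. Block and Polyanskiy (2023) and Kurennoy, Yarullin and Reid (2026) gave minimax total variation bounds for selecting one value from a pool. Chatterjee and Diaconis (2018) found the sample size needed by an importance sampling estimate.

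Li (2004, 2007) addressed dependence among the outputs, and measured it by the number of duplicates. For tight resampling algorithms, which avoid duplicates whenever the weights allow, Li (2007) obtained pool sizes of order $m$ for bounded weights, $m\ln(m)$ for weights with a moment generating function, and $m^{c/(c-1)}$ for weights with a finite $c$-th moment. This leaves open whether a resample without duplicates can really be treated as i.i.d.

The question is delicate for systematic resampling (Madow (1949), Kitagawa (1996)), the tight algorithm in common use, because all $m$ selections are driven by one uniform variate. Its behaviour depends on the order of the pool. It can have larger variance than multinomial resampling (Douc, Cappé and Moulines (2005)), and it lacks the negative association used to analyse other methods (Gerber, Chopin and Whiteley (2019)). For a population in random order, Hartley and Rao (1962) approximated its pairwise inclusion probabilities. We know of no earlier result on the joint law of a resample of growing size.

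In this paper we find that law asymptotically, for a fixed weight distribution with finite variance and a sufficiently regular density. Under these assumptions, Li's pool sizes for unbounded weights make the shuffled systematic resample indistinguishable from an i.i.d. sample. For bounded weights it is enough that $M/m$ diverge, however slowly. If the support of the weight is an interval $[0,b]$, divergence is also necessary.

Section 2 describes the algorithm and the assumptions. The relation between $M$ and $m$ is given in Section 3, and its numerical use in Section 4. Section 5 concludes, and the proofs are in the appendix.

## 2. SIR Algorithm with Systematic Resampling

Let $\omega(x)\propto f(x)/h(x)$, where the support of $h$ includes that of $f$.

**Step 1.** (Sampling) Generate $X_1,\ldots,X_M$ i.i.d. from $h$. Put $W_i=\omega(X_i)$, $S_i=W_1+\cdots+W_i$ and $S=S_M$.

**Step 2.** (Systematic resampling) Generate $U$ uniformly on $[0,1)$. For $j=0,\ldots,m-1$, select the $X_i$ for which $S_{i-1}\le (U+j)S/m<S_i$.

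**Step 3.** (Shuffling) Return the selected values in uniformly random order.

We call the output the resample. Step 3 does not affect any symmetric function of it. The algorithm is tight: the number of copies of $X_i$ is $mW_i/S$ rounded up or down.

The scale of $\omega$ is irrelevant, so we take $\omega=f/h$. Then $W=\omega(X)$, with $X\sim h$, has mean one. Let $G$ be its distribution function, $\bar G=1-G$, and
$$K=\frac Mm,\qquad \epsilon(a)=\mathrm E(W-a)_+,\qquad \lambda=m\,\epsilon(K).$$
The letters $f$ and $h$ also denote the corresponding probability measures. They are fixed, while $M$ depends on $m$. Our criterion is
$$d=\sup_A\,|\Pr(\text{resample}\in A)-f^m(A)|.$$
Thus the level of any test, and the coverage of any interval, computed from the resample is within $d$ of its value under i.i.d. sampling.

**Condition A.** *$W$ has finite variance $\sigma^2$ and a density $g$ such that $\int g^c<\infty$ for some $c>1$, and $xg(x)\to0$ as $x\to\infty$.*

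The condition holds for all Gamma, Beta and lognormal weights, and for Pareto weights with finite variance. It also holds for the model $\exp(\theta_1+\theta_2Z+\theta_3Z^2)$ of Li (2007), with $Z$ standard normal, whenever that variable has finite positive variance. Under Condition A, $f$ and $h$ have no atoms. Ties in the resample are therefore the same as duplicates, and $d\ge\Pr(\text{duplicate})$.

Two simple cases show that the resampling method matters. Multinomial resampling avoids duplicates with probability at most $\prod_{j<m}(1-j/M)$, so it needs $M/m^2\to\infty$. Tightness alone is not enough either. Suppose that the pool is sorted by weight before Step 2 and that $K\to\infty$. The number of outputs with weight below a fixed level then fluctuates by only $O_p(1+m/\sqrt M)=o_p(\sqrt m)$, so the distance from $f^m$ tends to one.

## 3. Relation between $M$ and $m$

We first replace the random spacing $S/m$ by a constant $a$. Lay i.i.d. values from $h$ along the real line, each occupying an interval of length equal to its weight, so as to form a stationary renewal process. Let $Y_j$ be the value whose interval covers the point $(j-1)a$. Let $\alpha_j$ and $\beta_j=\omega(Y_j)-\alpha_j$ be the distances from that point to the left and right ends of the interval. Then $Z_j=(Y_j,\alpha_j)$ is a stationary Markov chain with marginal law
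$$\nu(dy,d\alpha)=h(dy)\,1\{0\le\alpha<\omega(y)\}\,d\alpha .$$
In particular $Y_j\sim f$, and $\alpha_j$ and $\beta_j$ each have density $\bar G$. We write $P_a$ and $\mathrm E_a$ for probability and expectation in this model.

Adjacent terms are nearly independent when $a$ is large, but a step-by-step coupling multiplies the error by $m$. The next lemma shows that shuffling removes this factor.

**Lemma 1.** *Let $Z_1,\ldots,Z_m$ be a stationary Markov chain with marginal law $\nu$ and kernel $Q$, and put $\Delta(z,dz')=Q(z,dz')-\nu(dz')$. Let $\tau$ be a measurable map, and let $F$ be the law of $\tau(Z_1)$. Suppose that, for every $l\ge1$, the coordinatewise image under $\tau$ of*
$$\nu(dz_0)\Delta(z_0,dz_1)\cdots\Delta(z_{l-1},dz_l)$$
*has a density $t_l$ with respect to $F^{l+1}$, and that $\|t_l\|_{L^2(F^{l+1})}\le\eta^l$ with $\eta\le1/220$. Then, for every $m$, the law of $\tau(Z_1),\ldots,\tau(Z_m)$ in random order is within $55\eta$ of $F^m$ in total variation.*

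Han and Niles-Weed (2024) proved bounds that are uniform in the length for shuffled independent, non-identically distributed variables. Lemma 1 is a counterpart for dependent variables and, like their results, rests on a second moment expansion.

Given $\omega(Y_j)=w$, the probability that $\max(\alpha_j,\beta_j)\le a$ is $\chi(w/a)$, where
$$\chi(t)=\min\{1,(2/t-1)_+\}.$$
Direct integration gives
$$\int\{1-\chi(\omega/a)\}\,df=2\epsilon(a)-\epsilon(2a).\tag{1}$$

**Lemma 2.** *Assume Condition A, and let $a\to\infty$ with $m\epsilon(a)$ bounded. Under $P_a$, the law of $Y_1,\ldots,Y_m$ in random order, restricted to the event of no ties, differs by $o(1)$ in total variation from*
$$e^{m\epsilon(a)}\prod_{j=1}^m\chi(\omega(y_j)/a)\,f(dy_j).$$
*In particular, $P_a(\text{no ties})=\exp[-m\{\epsilon(a)-\epsilon(2a)\}]+o(1)$.*

In the actual algorithm the spacing depends on every weight in the pool. The third lemma shows that it can be treated as independent of them.

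**Lemma 3.** *Assume Condition A, and let $m\to\infty$ and $K\to\infty$. Let $p$ be the normal density with mean $K$ and variance $\sigma^2K/m$. The law of the resample differs by $o(1)$ in total variation from the law of $Y_1,\ldots,Y_m$, in random order, under $\int_0^\infty p(a)P_a\,da$.*

The lemmas are proved in Appendices A.1–A.3. They lead to the following theorem, which is proved with its corollary in Appendix A.4.

**Theorem 1.** *Assume Condition A, and let $m\to\infty$ and $K\to\infty$ with $\lambda$ bounded. The law of the resample, restricted to the event of no duplicates, differs by $o(1)$ in total variation from*
$$e^{\lambda}\prod_{j=1}^m\chi(\omega(y_j)/K)\,f(dy_j).$$
*Consequently, with $Y_1^*,\ldots,Y_m^*$ i.i.d. from $f$,*
$$d=1-\mathrm E\min\Big\{1,\;e^\lambda\prod_{j=1}^m\chi(\omega(Y_j^*)/K)\Big\}+o(1)\le2\lambda+o(1),\tag{2}$$
*and $\Pr(\text{duplicate})=1-\exp[-m\{\epsilon(K)-\epsilon(2K)\}]+o(1)$.*

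For rapidly decreasing tails, such as those of the Gamma and lognormal distributions, duplicates are asymptotically the only defect.

**Corollary 1.** *Assume Condition A. Suppose that $W$ is unbounded and that $\epsilon(ca)/\epsilon(a)\to0$ as $a\to\infty$, for every $c>1$. If $m\to\infty$ with $\lambda$ bounded, then*
$$d=\Pr(\text{duplicate})+o(1)=1-e^{-\lambda}+o(1).\tag{3}$$
*Given that it has no duplicates, the resample is within $o(1)$ of $f^m$ in total variation.*

For exponential weights and $M=m\{\ln(m)+c+o(1)\}$, for example, $d\to1-\exp(-e^{-c})$.

We can now say exactly which pool sizes work. The proof is in Appendix A.5.

**Theorem 2.** *Assume Condition A, and let $m\to\infty$. Then $d\to0$ if*
$$\frac Mm\to\infty\qquad\text{and}\qquad m\,\mathrm E\Big(W-\frac Mm\Big)_+\to0.\tag{4}$$
*If $W$ is unbounded, or if its support is an interval $[0,b]$, then (4) is also necessary.*

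Under Condition A, the three cases of Li (2007) now read as follows.

- If $\mathrm E(W^c)<\infty$ for some $c\ge2$, then $\epsilon(K)=o(K^{1-c})$. Hence $d\to0$ when $M$ is at least a fixed positive multiple of $m^{c/(c-1)}$.
- If $\mathrm E(e^{tW})<\infty$ for some $t>0$, then $\epsilon(K)=o(e^{-tK})$. Hence $d\to0$ when $M\ge m\ln(m)/t$.
- If $W$ has support $[0,b]$, any fixed ratio $M/m>b$ removes duplicates with probability tending to one. Yet $d\to0$ if and only if $M/m\to\infty$.

For unbounded weights, no other method can save a fixed fraction of the pool, as we show in Appendix A.6.

**Corollary 2.** *Assume Condition A and that $W$ is unbounded. Suppose that some rule, possibly using full knowledge of $f$ and $h$, selects $m$ values from a pool of size $M$ with total variation distance from $f^m$ tending to zero. Then, for every $c>1$, systematic resampling from a pool of size $\lceil cM\rceil$ has $d\to0$.*

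## 4. Numerical Determination of $M$

Suppose that $G$ is known and that a distance $\gamma$ is tolerated. Under the assumptions of Corollary 1, equation (3) suggests solving
$$m\,\epsilon(M/m)=-\ln(1-\gamma).\tag{5}$$
For other unbounded weights satisfying Condition A, (2) gives the asymptotically conservative equation
$$2m\,\epsilon(M/m)=\gamma.\tag{6}$$
Both left-hand sides decrease in $M$.

For Gamma weights with shapes 1 and 2, $\epsilon(K)$ is $e^{-K}$ and $(1+K)e^{-2K}$ respectively. For Pareto weights with index $s$, it is $\{1+K/(s-1)\}^{1-s}$. Table 1 compares the resulting ratios with those that Li (2007) obtained, from his inequality (8), for avoiding duplicates.

Table 1. Suggested $M/m$ for $m=1{,}000$ and $\gamma=0.05$.

| Distribution | Equation used | Suggested $M/m$ | Li (2007) |
|---|---|---|---|
| Gamma, shape 1 | (5) | 9.88 | 12.86 |
| Gamma, shape 2 | (5) | 5.91 | 7.55 |
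| Pareto, index 5 | (6) | 52.57 | 63.52 |
| Pareto, index 10 | (6) | 20.21 | 25.05 |

The new ratios are smaller, although the criterion is stronger. Li's rule asks that every $mW_i/S$ be at most one, whereas a value for which this quantity slightly exceeds one is rarely duplicated. Our entries come from the limiting formulas, and we do not bound their error at $m=1{,}000$.

## 5. Conclusion

Under Condition A, the two requirements in (4) allow a systematic resample, in random order, to be used as an i.i.d. sample. For unbounded weights only the second is needed, and the resulting pool size is optimal to first order. For weights with support $[0,b]$, some dependence survives at every fixed resampling ratio, even when there are no duplicates.

The results are asymptotic and concern a fixed weight distribution. They do not cover discrete weights, weights of infinite variance, or the law of the resample given the pool. The first restriction enters through the renewal density, and the second through the local limit theorem used for Lemma 3.

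## Appendix. Proofs

Let $p_v$ be the $N(0,v)$ density. Let $H(dx)=\delta_0(dx)+u(x)dx$ be the renewal measure, where $u=\sum_{n\ge1}g^{*n}$. We use four classical facts, the first three under Condition A.

**(F1)** $u(x)\to1$ as $x\to\infty$. This is the renewal density theorem for a density of mean one that lies in $L^c$ for some $c>1$ and vanishes at infinity (Smith (1958)).

**(F2)** $\sqrt n\sup_x|g^{*n}(x)-p_{\sigma^2n}(x-n)|\to0$ (Petrov (1975), Chapter VII). The theorem requires some $g^{*n}$ to be bounded, which follows from Young's inequality.

**(F3)** If $N_t$ is the number of renewal intervals meeting $[0,t]$, then $(N_t-t)/(\sigma\sqrt t)$ is asymptotically standard normal (Feller (1971), Chapter XI).

**(F4)** Suppose that integer variables $T$ have log-concave mass functions with no internal zeros, have variances $v\to\infty$, and are asymptotically normal when standardized. Then $\sqrt v\sup_k|\Pr(T=k)-p_v(k-\mathrm ET)|\to0$ (Bender (1973)).

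### A.1. Proof of Lemma 1

Write $Q=\nu+\Delta$ on each of the $m-1$ edges $(j,j+1)$ and expand. The density of $(\tau(Z_1),\ldots,\tau(Z_m))$ with respect to $F^m$ is $\sum_At_A$. Here $A$ ranges over sets of edges, and $t_A$ is the product of the functions $t_l$ over the maximal runs of $A$. Distinct runs have disjoint vertices, so $\|t_A\|_2\le\eta^{|A|}$. Since $\nu\Delta=0$ and $\Delta1=0$, each $t_l$ integrates to zero in its first variable and in its last.

Let $\bar t$ be the density after shuffling, and let $\pi$ be a uniform random permutation of the coordinates. Then
$$\|\bar t-1\|_2^2=\sum_{A,B\ne\emptyset}\mathrm E\langle t_A,t_B\circ\pi\rangle.$$
The inner product vanishes unless every end of a run of $A$ is a vertex of the permuted $B$, and vice versa.

Suppose that $A$ has $k$ edges and $r$ runs, and that $B$ has $k'$ edges and $r'$ runs. By symmetry take $r\ge r'$. The set $B$ has $n\le\min(m,2k')$ vertices. The probability that their images include the $2r$ ends of $A$ is at most
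$$(n/m)^{2r}\le(n/m)^{r+r'}\le\{2(k+k')/m\}^{r+r'}.$$
There are at most $\binom{k-1}{r-1}m^r/r!$ sets with $k$ edges and $r$ runs, so the powers of $m$ cancel. Using $\{2(k+k')\}^{r+r'}/(r!\,r'!)\le e^{4(k+k')}$ and $e^4<55$, we get
$$\|\bar t-1\|_2^2\le\Big\{\sum_{k\ge1}2^{k-1}(55\eta)^k\Big\}^2\le(110\eta)^2.$$
The total variation distance is at most $\|\bar t-1\|_2/2$. ∎

### A.2. Proof of Lemma 2

Write $\epsilon=\epsilon(a)$. For a state $z=(y,\alpha)$, write $w=\omega(y)$ and $\beta=w-\alpha$. By (F1), fix $x_0$ such that $u\le2$ on $(x_0,\infty)$. Let $H_0$ be the restriction of $H$ to $[0,x_0]$, and let $c_0\ge1$ be its mass.

If $\beta>a$, the next output is a duplicate. Otherwise the next state is $z'=(y',\alpha')$ with $\alpha'=a-\beta-x$, where the gap $x$ and the value $y'$ have joint law
$$H(dx)\,h(dy')\,1\{0\le a-\beta-x<\omega(y')\}.\tag{7}$$
Call the step *short* if $0\le x\le x_0$. On $x>x_0$, (7) is the kernel $u(a-\beta-\alpha')\nu(dz')$.

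*Step 1: a chain without duplicates.* Put
$$J(z)=1\{\max(\alpha,\beta)>a\},\qquad D=\{J=1\}\cup\{w>3a/2\}.$$
Call a step *exceptional* if it is a duplicate, or if it is short and has an end in $D$. A duplicate has probability $\epsilon$, and both of its ends have $J=1$.

Integrating (7) over $\beta$ shows that a short step starting with $w>3a/2$ has probability at most $c_0\bar G(3a/2)\le2c_0\epsilon/a$. A short step starting elsewhere in $D$ has $\alpha>a$ and $\beta<a/2$, so its probability is at most $c_0\bar G(a/2-x_0)\epsilon$. Time reversal gives the same bounds for the other end. Hence the probability of an exceptional step is
$$\epsilon'=\{1+o(1)\}\epsilon.$$

Let $P^0$ be the transition kernel restricted to non-exceptional steps. Let $\nu_1$ and $\nu_2$ be the laws of the first and second states, restricted to the event that the step is exceptional. Both are at most $\nu$ and have mass $\epsilon'$. Define
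$$Q(z,dz')=\frac{1}{1+\epsilon'}\Big\{P^0(z,dz')+\frac{d\nu_1}{d\nu}(z)\,\nu(dz')+\nu_2(dz')\Big\}.\tag{8}$$
This is a Markov kernel, and $\nu Q=\nu$.

Write $Q(z,dz')-\nu(dz')=v(z,z')\nu(dz')+Q_0(z,dz')$, where $Q_0$ is the short part of $P^0/(1+\epsilon')$. Then $|v|\le3$. The laws of $\beta$ and $\alpha'$ do not depend on $a$, and $\epsilon'\to0$, so (F1) gives $\|v\|_{L^2(\nu\times\nu)}\to0$. Therefore
$$\theta=\max\{3/a,\ f(\omega\ge a/3),\ \|v\|_2\}\to0.$$
We shall apply Lemma 1 to $Q$ with $\tau(z)=(y,J(z))$. On $J=0$, its law $F$ is $w\chi(w/a)h(dy)$.

*Step 2: runs of short steps.* Consider $\nu(dz_0)Q_0(z_0,dz_1)\cdots Q_0(z_{s-1},dz_s)$ with $s\ge1$. All its states lie outside $D$, where $J=0$ and $\chi(w/a)\ge1/3$. Given the weights and the gaps,
$$\alpha_i=\alpha_{i-1}+a-w_{i-1}-x_i.$$
Let $\ell(w,x)\le w_0$ be the length of the set of $\alpha_0$ for which $0\le\alpha_i<w_i$ for all $i$. The density of $(y_0,\ldots,y_s)$ with respect to $h^{s+1}$ is at most $\int\ell\,dH_0^s$. By Minkowski's inequality, the squared $L^2$ norm of its density with respect to $F^{s+1}$ is at most $3^{s+1}c_0^{2s}\sup_xI(x)$, where
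$$I(x)=\int\ell^2\prod_{i=0}^s\frac{G(dw_i)}{w_i}\le\int\nu(dz_0)\prod_{i=1}^s1\{0\le\alpha_i<w_i\}\frac{G(dw_i)}{w_i}.$$

Call a vertex small if $w_i<1$, large if $w_i\ge a/3$, and medium otherwise. For large $a$, every edge has a large end, because $\beta_{i-1}+\alpha_i\ge a-x_0$. There are thus at least $s/2$ large vertices.

Fix one of the at most $3^{s+1}$ classifications. Pair each small vertex $i\ge1$ with its predecessor, which is large, and leave the other vertices single. Integrate over these blocks from right to left. The following bounds hold for large $a$, uniformly in the earlier variables.

- A single vertex $i\ge1$ contributes at most 1, and at most $3/a$ if it is large.
- In a pair $(i-1,i)$ with $i\ge2$, the constraint on $\alpha_i$ confines $w_{i-1}$ to an interval of length $w_i$. This cancels the factor $1/w_i$, so the pair contributes at most $(3/a)\sup_{x\ge a/3}g(x)\le3/a$.
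- In the pair $(0,1)$, the constraint confines $\beta_0$ to an interval of length $w_1$ inside $[a/3,\infty)$. The pair contributes at most $\bar G(a/3)\le3/a$.
- A single vertex 0 contributes at most 1, and at most $f(\omega\ge a/3)$ if it is large.

Each large vertex therefore supplies a factor $\theta$, and $I(x)\le3^{s+1}\theta^{s/2}$. The $L^2$ norm for the run is at most $(9c_0\theta^{1/4})^s$.

*Step 3: the hypothesis of Lemma 1.* Expand $t_l$ into $2^l$ terms by choosing $v\nu$ or $Q_0$ on each edge. Consider a term with $s$ short edges. At least $l-3s$ edges share no vertex with a short edge, and we can choose at least half of these to be pairwise disjoint. Keep $|v|$ on the chosen edges, and replace it by 3 on all other edges that are not short.

The resulting measure is a product over the short runs, the chosen edges and the remaining vertices. A chosen edge has norm at most $\|v\|_2$, since taking the image under $\tau$ is a conditional expectation. As $s/4+(l-3s)_+/2\ge l/12$, we obtain
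$$\|t_l\|_2\le(54c_0\theta^{1/12})^l.$$
By Lemma 1, the shuffled pairs $(Y_j,J(Z_j))$ of the $Q$-chain are within $o(1)$ of $F^m$.

*Step 4: return to $P_a$.* Let $\Pi$ be $P_a$ restricted to the event that no step is exceptional and all $J(Z_j)=0$. A path without duplicates can fall outside this event only through a short exceptional step, or through $\alpha_1>a$ or $\beta_m>a$. So $\Pi$ differs from $P_a(\,\cdot\,;\text{no ties})$ by mass at most $m(\epsilon'-\epsilon)+2\epsilon=o(1)$.

Now restrict the law of the $Q$-chain to the event that all $J(Z_j)=0$. By (8), the result is $(1+\epsilon')^{-(m-1)}\Pi$ plus the contribution of paths that use one of the last two terms of (8). That contribution has mass at most
$$m\{\nu_1(J=0)+\nu_2(J=0)\}\le2m(\epsilon'-\epsilon)=o(1).$$
Since $(1+\epsilon')^{m-1}=e^{m\epsilon}+o(1)$ is bounded, Step 3 proves the first assertion. The second follows from (1). ∎

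### A.3. Proof of Lemma 3

Place the pool on a circle of circumference $S$, and start a grid of spacing $a=S/m$ at a uniform point. This gives a cyclic shift of the values selected in Step 2 of the algorithm. Relabel the pool cyclically so that $X_1$ covers the first grid point. Then $(Z_1,X_2,\ldots,X_M)$ has density $M/S$ with respect to $\nu\times h^{M-1}$.

Let $N$ be the index, counted along the circle, of the value covering the last grid point. When $N<M$, the remaining weights have sum $ma-S_N=a-\beta_m-\alpha_1$. Change variables from this sum to $a$, with Jacobian $m$. For every $\Phi\ge0$ we obtain
$$\mathrm E\{\Phi(Z_1,\ldots,Z_m);N<M\}=\int_0^\infty\mathrm E_a(\Phi\Lambda)\,da,\tag{9}$$
where
$$\Lambda=\frac Ma\,g^{*(M-N)}(a-\beta_m-\alpha_1)\,1\{N<M\}.$$
Under $P_a$, $N$ is the number of intervals meeting $[0,(m-1)a]$.

Fix $C$, and take any sequence $a$ in the window
$$|ma-M|\le C\sqrt M.\tag{10}$$
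With $\mathcal Z=(Z_1,\ldots,Z_m)$, we show that
$$\mathrm E_a\{p(a)-\mathrm E_a(\Lambda\mid\mathcal Z)\}_+=o(p(a)).\tag{11}$$
We do so by extracting a smooth independent component from $N$, as in the Bernoulli part method of McDonald (1979).

Put $x_j=a-\beta_j-\alpha_{j+1}$, with $\alpha_{m+1}=\alpha_1$. Given $\mathcal Z$, the numbers of unselected values in the first $m-1$ gaps are independent. If $x_j>0$, the $j$-th of them has mass function $n\mapsto g^{*n}(x_j)/u(x_j)$.

Call gap $j$ *good* if $\beta_j+\alpha_{j+1}\le K^{1/4}$. This has probability $1-o(1)$, uniformly in $j$, and implies $x_j=K+o(\sqrt K)$. Let $q(n)$ be the mass function proportional to $p_{\sigma^2K}(n-K)$ on $|n-K|\le L\sqrt K$. By (F1) and (F2), we can let $L\to\infty$ so slowly that $L=o(\sqrt m)$ and, for every good gap,
$$\min\{g^{*n}(x_j),\ g^{*n}(x_j)/u(x_j)\}\ge(1-\delta)q(n)\qquad\text{for all }n,$$
with $\delta\to0$. The function $q$ is log-concave. Its variance is asymptotic to $\sigma^2K$, and its third absolute central moment is $O(K^{3/2})$.

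Generate the count in each good gap $j<m$ by tossing a coin, and drawing from $q$ with probability $1-\delta$. There is a deterministic $r=m-o(m)$ such that the event $\mathcal E$ of at least $r$ such draws has probability $1-o(1)$. On $\mathcal E$, let $T$ be the sum of the first $r$ draws and let $R=N-T$. Off $\mathcal E$, let $T$ be an independent variable with the same law and let $R=0$. Then $T$ is independent of $(\mathcal Z,1_{\mathcal E},R)$.

By Lyapunov's theorem, $(T-\mathrm ET)/(\sigma\sqrt M)$ is asymptotically standard normal. By (F3), so is $\{T+R-(m-1)a\}/(\sigma\sqrt M)$. Dividing characteristic functions gives
$$R+\mathrm ET-(m-1)a=o_p(\sqrt M).$$
Hence $M-R-n-\mathrm ET=M-ma+o_p(\sqrt M)$, uniformly over the support of $q$.

Convolution preserves log-concavity, so (F4) applies to $T$. On $\mathcal E$, and when gap $m$ is good,
$$\begin{aligned}\mathrm E_a(\Lambda\mid\mathcal Z,1_{\mathcal E},R)&\ge\frac Ma(1-\delta)\sum_nq(n)\Pr(T=M-R-n\mid R)\\&=\{1+o_p(1)\}\,m\,p_{\sigma^2M}(M-ma)=\{1+o_p(1)\}\,p(a).\end{aligned}$$
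Bounded convergence and Jensen's inequality give (11).

As the sequence $a$ was arbitrary, (11) is uniform on the window. Integrate it over $a$, and then let $C\to\infty$. By (9), the two laws in the lemma have a common part of mass $1-o(1)$. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

Let $g_*=\sup_{x\ge K/2}g(x)=o(1/K)$. Since $\bar G(K+t)\ge\bar G(K)-g_*t$, we have $\bar G(K)^2\le2g_*\epsilon(K)$. In the window (10), $|a-K|\le C\sqrt{K/m}$, so
$$|m\epsilon(a)-\lambda|\le C\sqrt{mK}\,\bar G(K)+C^2Kg_*/2=o(1+\sqrt\lambda).\tag{12}$$
This bound does not require $\lambda$ to be bounded.

The function $\chi(w/a)$ is monotone in $a$. By (1),
$$m\int|\chi(\omega/a)-\chi(\omega/K)|\,df\le2|m\epsilon(a)-\lambda|.$$
For bounded $\lambda$ we may therefore replace $a$ by $K$ in the measure of Lemma 2, uniformly on the window. Lemma 3 now gives the first assertion of Theorem 1.

Because $f^m$ gives no mass to ties, $1-d$ is the mass of the minimum of $f^m$ and the part of the resample law without ties. This proves the equality in (2). The inequality and the probability of a duplicate follow from (1).

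In Corollary 1, $K\to\infty$ because $W$ is unbounded and $\lambda$ is bounded. For $1<c'<c$,
$$m\,f(\omega>cK)\le\frac{c}{c-c'}\,m\,\epsilon(c'K)\to0.$$
Put $\xi_j=1-\chi(\omega(Y_j^*)/K)$, which is at most $2(c-1)$ when $\omega(Y_j^*)\le cK$. By (1), $m\mathrm E\xi_1=2\lambda+o(1)$. Letting $c\downarrow1$ shows that $m\mathrm E\xi_1^2\to0$ and that $\max_j\xi_j\to0$ in probability. Hence
$$e^\lambda\prod_j(1-\xi_j)=e^{-\lambda}+o_p(1).$$
The left side is bounded, and all the assertions follow from Theorem 1. ∎

### A.5. Proof of Theorem 2

[Sufficiency] This follows from (2).

[Necessity] Suppose that $d\to0$. Then $\Pr(\text{duplicate})\to0$, and $M\ge m$ eventually.

*Step 1: if $K\to\infty$, then $\lambda\to0$.* With probability tending to one, $S/m\le3K/2$, and then every value with weight above $3K$ is duplicated. So an i.i.d. sample must also avoid such values with probability tending to one. That is, $m\mathrm E(W;W>3K)\to0$.

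Suppose that $\lambda\ge c>0$ along a subsequence. By (12), $m\epsilon(a)\ge c/2$ eventually on the window (10). For $w\le3K\le4a$ we have $(w-2a)_+\le\frac23(w-a)_+$. Hence
$$\epsilon(2a)\le\tfrac23\epsilon(a)+o(1/m)\le\tfrac34\epsilon(a).$$
Apply Lemma 2 to the first $\lfloor c/\{2\epsilon(a)\}\rfloor\le m$ outputs. It gives $P_a(\text{no ties})\le e^{-c/8}+o(1)$. By Lemma 3, this contradicts $\Pr(\text{duplicate})\to0$.

It remains to exclude a subsequence with $K\to\kappa<\infty$. If $\Pr(W>\kappa)>0$, then for some $\delta\in(0,1)$ the pool contains a value with $mW_i/S>1+\delta$, with probability tending to one. Given the pool, this value is duplicated with probability at least $\delta$, a contradiction. We may therefore assume that $W$ has support $[0,b]$ with $b\le\kappa$.

*Step 2: the second moment of a linear statistic.* Let $\psi$ be a bounded real function with $\mathrm E\{W\psi(W)\}=0$. Let $V$ be the sum of $\psi(\omega(\cdot))$ over the resample. Put
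$$\varphi(\theta)=\mathrm Ee^{\mathrm i\theta W},\qquad\theta_k=2\pi k/\kappa,\qquad\Psi(x)=\mathrm E\{\psi(W);W>x\}\quad(0\le x\le b),$$
and $\hat\Psi(\theta)=\int_0^be^{\mathrm i\theta x}\Psi(x)\,dx$. We show that $d\to0$ implies
$$B(\Psi):=\sum_{k\ne0}\frac{\hat\Psi(\theta_k)^2}{1-\varphi(\theta_k)}\ge0.\tag{13}$$

Let $a=S/m$. Parseval's identity in the variable $U$ gives
$$\mathrm E(V^2\mid X_1,\ldots,X_M)=\frac1{a^2}\Big\{\sum_jW_j\psi(W_j)\Big\}^2+\sum_{k\ne0}\frac{|\sum_jD_j|^2}{(2\pi k)^2},\tag{14}$$
where $D_j=\psi(W_j)(e^{\mathrm i\theta S_j}-e^{\mathrm i\theta S_{j-1}})$ and $\theta=2\pi k/a$.

Condition on a value of $S$ in the window (10). The weights are exchangeable and $e^{\mathrm i\theta S}=1$. So the conditional mean of $D_j\overline{D_{j'}}$ depends only on $j-j'$ modulo $M$, and opposite lags give conjugate values. For $0\le l\le M/2$,
$$D_{l+2}\overline{D_1}=-\psi(W_1)(e^{\mathrm i\theta W_1}-1)\;e^{\mathrm i\theta(W_2+\cdots+W_{l+1})}\;\psi(W_{l+2})(e^{\mathrm i\theta W_{l+2}}-1).$$
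By Fourier inversion and (F2), its conditional mean is bounded in modulus by a constant times
$$\sqrt M\int|\varphi(\theta+t)|^l\,|\varphi(t)|^{M-l-2}\,dt.$$

Some power of $|\varphi|$ is integrable, by the Hausdorff–Young inequality, and $|\varphi|\le\rho<1$ outside $(-1/\kappa,1/\kappa)$. Also $|\theta|\ge2/\kappa$ for large $m$. Splitting the integral at $|t|=1/\kappa$ gives the bound $O(\rho^l+\sqrt M\rho^{M/2})$, uniformly in $k\ne0$.

For fixed $l$, (F2) shows that the conditional law of $W_1,\ldots,W_{l+2}$ converges in total variation to the unconditional law. Also $\mathrm E\{\psi(W)(e^{\mathrm i\theta W}-1)\}=\mathrm i\theta\hat\Psi(\theta)$. Hence
$$\frac1M\mathrm E\Big(\Big|\sum_jD_j\Big|^2\Bigm|S\Big)\to\mathrm E\{\psi(W)^2|e^{\mathrm i\theta_kW}-1|^2\}+2\,\mathrm{Re}\,\frac{\theta_k^2\hat\Psi(\theta_k)^2}{1-\varphi(\theta_k)},$$
uniformly on the window and boundedly in $k$. For $0\le w\le\kappa$,
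$$\sum_{k\ne0}\frac{|e^{\mathrm i\theta_kw}-1|^2}{(2\pi k)^2}=\frac w\kappa\Big(1-\frac w\kappa\Big).$$
The first term of (14), divided by $m$, has mean at most $\mathrm E\{W^2\psi(W)^2\}/\kappa+o(1)$ on the window. Adding the terms yields, for every $C$,
$$\limsup\frac1m\mathrm E(V^2;\ |S-M|\le C\sqrt M)\le\mathrm E\{W\psi(W)^2\}+\frac2\kappa B(\Psi).$$

Since $d\to0$, $V/\sqrt m$ converges in law to $N(0,\mathrm E\{W\psi(W)^2\})$. Apply this to $\min(V^2/m,L)$, and let first $C$ and then $L$ tend to infinity. This proves (13).

*Step 3: (13) cannot hold for every $\psi$.* Suppose that $\zeta\in L^2[0,b]$ is orthogonal to the $\Psi$ of every bounded $\psi$, centred or not. Then $\int_0^w\zeta=0$ on the support of $G$, so $\zeta=0$. These functions $\Psi$ are therefore dense in $L^2[0,b]$. Since $\int\Psi=\mathrm E\{W\psi(W)\}$, those allowed in Step 2 are dense among the functions with integral zero. The form $B$ is continuous on $L^2[0,b]$, because $|1-\varphi(\theta_k)|\ge1-\rho$. Hence (13) holds for $\Psi=\zeta'$, for every real smooth $\zeta$ with compact support in $(0,b)$.

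Define the $\kappa$-periodic Schwartz distribution
$$\Gamma(x)=-\sum_{k\ne0}\frac{\theta_k^2\,e^{\mathrm i\theta_kx}}{1-\varphi(\theta_k)}.$$
Then $B(\zeta')=\langle\Gamma,\zeta*\zeta\rangle$. Taking $\zeta$ to be narrow bumps shows that $\Gamma$ is a nonnegative measure on $(0,2b)$.

Since $\int_0^be^{\mathrm i\theta y}\bar G(y)\,dy=\{\varphi(\theta)-1\}/(\mathrm i\theta)$,
$$\int_0^b\Gamma(x+y)\bar G(y)\,dy=-\kappa\sum_{j\in\mathbb Z}\delta_0'(x-j\kappa).\tag{15}$$
The right side vanishes on $(0,b)$, and $\bar G>0$ on $[0,b)$. Thus $\Gamma=0$ on $(0,2b)$.

As $\Gamma$ is not identically zero, we must have $\kappa\ge2b$, and $\Gamma$ is the sum of the translates by $\kappa\mathbb Z$ of some $\Gamma_0\ne0$ supported in $[2b-\kappa,0]$. The convolution $\int_0^b\Gamma_0(x+y)\bar G(y)\,dy$ is supported in $[b-\kappa,0]$. The translates of this interval are disjoint, so (15) shows that the convolution is supported at the origin.

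The Titchmarsh–Lions theorem (Hörmander (1990), Theorem 4.3.3) states that, for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the two supports. Here that sum has length at least $b$. This contradiction proves that $K\to\infty$. ∎

### A.6. Proof of Corollary 2

The rule must avoid ties, so $M\ge m$ eventually. Let $A=\{\omega>cK\}$ and $\mu=mf(A)$. Then $Mh(A)\le\mu/c$. Suppose that $\mu\to\mu_0\in(0,\infty]$ along a subsequence.

If $\mu_0$ is finite, an i.i.d. sample from $f$ meets $A$ with limiting probability $1-e^{-\mu_0}$. The pool does so with probability at most $1-e^{-\mu_0/c}+o(1)$.

If $\mu_0=\infty$, Chebyshev's inequality shows that, with probability tending to one, the i.i.d. sample has more than $\mu(1+1/c)/2$ distinct values in $A$ and the pool has fewer.

Both cases contradict the hypothesis. Hence $m\epsilon(cK)\le\mu\to0$. This forces $K\to\infty$, because $W$ is unbounded, and Theorem 2 applies to the pool of size $\lceil cM\rceil$. ∎
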